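# The memory cost of uninfluenceable reward learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A process that learns an agent's reward function is *unriggable* if the agent cannot shift its expected outcome, and *uninfluenceable* if that outcome is a fact about the environment. Every unriggable process is known to be equivalent to an uninfluenceable one on a larger set of environments. We ask how much memory this replacement needs when the original process has $s$ hidden states. We show that $2^{O(s)}$ states always suffice, however long the episode, and that $2^{\Omega(s)}$ can be necessary. A superpolynomial increase already occurs in episodes of polynomial length. Both lower bounds allow the replacement to use arbitrary reward functions. It follows that some processes have a small unriggable implementation, although every small implementation of them can be rigged by an agent that reads its state.

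## 1 Introduction

An agent that learns its reward function from feedback may find it easier to alter the feedback than to perform the task [Everitt et al., 2021]. Armstrong et al. [2020] proposed two safeguards. Unriggability requires the expected learnt reward function to be the same under all policies. Uninfluenceability requires the reward function to be settled by the environment, leaving the agent only to discover it.

They proved that any unriggable process can be replaced by an uninfluenceable one with the same observations and expected reward functions. The result is still quoted in this qualitative form [Bengio et al., 2026]. Its proof, however, uses all deterministic environments, whose number is doubly exponential in the episode length. Armstrong [2018] gives a related passage to deterministic environments for partially observable Markov decision processes (POMDPs).

Suppose that the original process is a small POMDP. Is there a *small* uninfluenceable replacement?

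This matters for safety, because unriggability is an average over hidden states. An action can push the reward one way in one state and the opposite way in another, and this is harmless only while the agent cannot tell those states apart. We will see that, up to a small factor, uninfluenceability needs as much memory as resisting an agent that sees the state. Such an agent resembles the white-box adversary of Ajtai et al. [2022].

This paper shows that the worst-case size of the replacement is $2^{\Theta(s)}$. Thus $\log_2 s$ bits of memory can become $\Theta(s)$ bits, and no more. An exponential gap in bits persists for short episodes, and for approximate replacements that keep the original reward functions. We know of no earlier bounds for this problem.

The upper bound combines the invariant cones of positive realisation theory [Heller, 1965; Benvenuti and Farina, 2004] with Doob's [1957] transform. The lower bounds are the main contribution. One repeats a variant of the hidden matching problem [Bar-Yossef et al., 2004]. The other applies Razborov's [1990] rank method to pattern matrices [Sherstov, 2011], as developed by Robere et al. [2016] and Pitassi and Robere [2018]. The appendices prove everything that we need from these methods.

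## 2 Notation and formalism

Actions and observations come from finite sets $\mathcal A$ and $\mathcal O$. A history is a sequence $h=a_1o_1\dots a_to_t$, and an episode of *horizon* $n$ ends at $t=n$. Reward functions form a real vector space $\mathcal R$.

### 2.1 Finite-state learning processes

**Definition 1 (Machine).** A *machine* consists of:

- a finite state set $X$, whose cardinality is the machine's *size*;
- an initial distribution $\alpha$ on $X$, written as a row vector;
- nonnegative $X\times X$ matrices $T_{ao}$, with $\sum_o T_{ao}$ stochastic for each $a$;
- a *label* $R_x\in\mathcal R$ for each $x\in X$.

On action $a$ in state $x$, the machine emits $o$ and moves to $x'$ with probability $T_{ao}(x,x')$. The learnt reward function is the label of the final state.

Write $T_h=T_{a_1o_1}\cdots T_{a_to_t}$, and let $R$ be the column of labels. The probability of $h$ given its actions, and the expected label $e(h)$ given $h$, satisfy
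$$P(h)=\alpha T_h\mathbf 1,\qquad P(h)\,e(h)=\alpha T_hR .$$
The history $h$ is *possible* if $P(h)>0$. The state $x$ is *possible after* $h$ if $(\alpha T_h)(x)>0$.

A *clocked* machine may have different states, labels and matrices at each time. Its size is the largest number of states at any one time. Machines are unclocked unless stated otherwise.

**Definition 2 (Equivalent).** Two machines are *equivalent at horizon $n$* if they give the same $P(h)$ and $P(h)e(h)$ for all histories of length $n$.

This is the equivalence used by Armstrong et al. [2020, Section 4.2]. The second machine's labels may lie arbitrarily far outside the convex hull of the first's.

### 2.2 Running example: who is at home?

We borrow the child of Armstrong et al., who may be told to become a banker (reward function $R_B$) or a doctor ($R_D\neq R_B$).

A fair coin decides whether the mother ($M$) or the father ($F$) is at home. The child guesses which, and the parent at home then opens the door. A correct guess gives $R_B$, and a wrong one gives $R_D$. Until the child guesses, states are labelled as though it had guessed $M$.

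Fix an affine map $r:\mathcal R\to\mathbb R$ with $r(R_B)=1$ and $r(R_D)=0$. For a state $y$ of any machine, write $r(y)=r(R_y)$.

## 3 Unriggable, transparent and uninfluenceable machines

### 3.1 Definitions

The *drift* of an action $a$ is the column $\delta_a=\sum_oT_{ao}R-R$. It lists the expected change of label from each state.

**Definition 3.** A machine is

- *unriggable* if $\alpha T_h\delta_a=0$ for all $h$ and $a$;
- *transparent* if $\delta_a=0$ for all $a$;
- *uninfluenceable* if no transition of positive probability changes the label.

Each condition implies the one above it. The first makes $e$ a martingale under every policy, so it gives unriggability in the sense of Armstrong et al. at every horizon. The second makes the label a martingale even under policies that see the state.

The third describes a mixture of finite-state environments, each with its own reward function. Conversely, take any uninfluenceable process on finitely many finite-state environments. Label each environment by its expected reward function and form their disjoint union. The result is an equivalent uninfluenceable machine, whose size is the total number of states in those environments.

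### 3.2 Example

The running example is unriggable, since either guess is correct with probability $1/2$. It is not transparent, since a child who sees the coin can choose its career.

An uninfluenceable replacement chooses the career first. If it chose $R_B$, it sends the guessed parent to the door. Otherwise it sends the other parent.

The original machine only has to simulate one parent, whereas the replacement must be ready to produce either. Our lower bounds come from making this difference expensive.

### 3.3 Transparent to uninfluenceable

**Proposition 1 (Transparent $\rightsquigarrow$ uninfluenceable).** *Let a transparent machine of size $N$ have its labels in a $k$-dimensional simplex. Then some uninfluenceable machine of size at most $(k+1)N$, labelled by the vertices of the simplex, is equivalent to it at every horizon. The same holds for clocked machines.*

The proof is in Appendix A. The substantial cost therefore lies in passing from unriggable to transparent.

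## 4 The cost of uninfluenceability

### 4.1 Finite memory always suffices

**Theorem 1 (Unriggable $\rightsquigarrow$ uninfluenceable with finite memory).** *Consider a machine of size $s$ whose labels have an affine hull of dimension $k$, so that $k<s$.*

1. *If it is unriggable, then one uninfluenceable machine of size at most $(k+1)2^s$ is equivalent to it at every horizon.*
2. *If its process at horizon $n$ is unriggable in the sense of Armstrong et al., then a clocked uninfluenceable machine of size at most $(k+1)2^s$ is equivalent to it at horizon $n$.*

*If the distinct labels are affinely independent, the replacement can keep them. It then preserves the whole distribution of the learnt reward function given the history.*

The agent may have infinitely many possible beliefs about the state. All of them lie in a polytope of beliefs with zero drift, and the vertices of this polytope serve as new states. See Appendix A.

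### 4.2 Long episodes

For $d\ge2$, extend the running example as follows. Each parent owns a row of $d$ bits, initially all zero. There are ten actions:

- Six actions edit the rows. For either row, the agent may flip the first cell, swap the first two cells, or rotate the row by one place. The observation is blank.
- *Idle* does nothing, and the observation is blank.
- *Draw* shows a uniformly random position $i$. Each row is then filled with copies of its own $i$-th bit.
- The last two actions guess $M$ or $F$. The observation shows who is at home, together with the bit in a random cell of that parent's row. The label is then fixed, and all later observations are blank.

The history determines both rows, but a machine need not store them. It stores the parent at home, one uniformly chosen position in that parent's row, and the bit at that position. It follows this cell through the edits. On a draw it announces its position, keeps its bit, and chooses a fresh uniform position. On a guess it announces its parent and bit, and enters one of two absorbing states.

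Call this machine $A_d$. Its size is $s=4d+2$. By induction, given any possible history without a guess, the stored parent and position are independent and uniform. Hence $A_d$ is unriggable.

**Theorem 2 (Exponential size is necessary).** *Every uninfluenceable machine equivalent to $A_d$ at horizon $n$ has size at least*
$$\min\{2^{d+1},\ n-s\}.$$
*In particular, at long horizons its size exceeds $2^{s/4}$, whatever its labels.*

Why do very large rewards not help? They let the replacement rely on a rare event in which it knows both parents' bits. But a small machine risks losing that knowledge at every draw, and cannot regain it. Eventually the event is too rare for any fixed labels to compensate. See Appendix B.

### 4.3 Short episodes

That argument leaves open whether a short episode, a clock and sufficiently large rewards would together avoid the cost. They do not.

**Theorem 3 (Short episodes remain expensive).** *For each $d\ge2$ there is an unriggable machine $B_d$ with labels $R_B,R_D$, size $O(d^{14})$, and $O(d^2)$ actions and observations, with the following property. At a horizon $n=O(d^4)$, every equivalent uninfluenceable machine, clocked or not and with any labels, has size at least*
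$$\frac{(d-1)!}{2d^2}.$$

In this example the agent's actions encode a partial matching between $d$ rows and $d$ columns. The mother can exhibit an unmatched row, and the father an unmatched column. The numbers of unmatched rows and columns are equal, say to $\theta$, which keeps the process unriggable.

A state that can produce either parent needs both a row and a column. There are $\theta^2$ such pairs, but the effect to be reproduced is proportional to $\theta$. Appendix C turns this mismatch into a bound on matrix rank, which does not depend on the magnitude of the labels.

### 4.4 Approximate replacements

Theorems 2 and 3 concern exact equivalence. If the original labels are kept, a gap survives a constant error.

**Proposition 2 (Approximation remains expensive).** *There is a horizon $n=O(d^2)$ with the following property. Take an uninfluenceable machine, clocked or not, with labels in $\{R_B,R_D\}$. Suppose that, for every sequence of $n$ actions, its joint law of history and final label is within total variation distance $1/40$ of that of $A_d$. Then its size is at least $2^{\sqrt d/6}$.*

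The proof is in Appendix B.

### 4.5 Unriggability that depends on secrecy

**Corollary 1 (Small $\rightsquigarrow$ riggable from inside).** *Take any machine, clocked or not, with labels in $\{R_B,R_D\}$ that is equivalent to $B_d$ at the horizon of Theorem 3. If its size is less than $(d-1)!/(4d^2)$, then an agent that sees its state can change the probability of learning $R_B$.*

Thus the weakness of $B_d$ cannot be removed by a better implementation of polynomial size. By Theorem 1, it can be removed by an exponentially larger one. The proof is in Appendix C.

## 5 Conclusion

The equivalence between unriggable and uninfluenceable learning holds among finite-state processes, at a worst-case cost of $2^{\Theta(s)}$ states. Under a memory limit the two properties differ, and an unriggable process may owe its safety to the agent's ignorance of its state.

We have not determined the best base of the exponential, or whether $2^{\Omega(s)}$ states can be needed at polynomial horizons with arbitrary labels. Corollary 1 also leaves open how far an agent that sees the state can move the outcome.

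## Appendix A: Constructing the replacement

**Proof of Proposition 1.** Let $R^0,\dots,R^k$ be the vertices of the simplex, and let $\lambda_i(x)\ge0$ be the barycentric coordinates of $R_x$. These coordinates are affine in the label, so transparency gives
$$\lambda_i(x)=\sum_{o,x'}T_{ao}(x,x')\lambda_i(x')\qquad\text{for every }a. \tag{1}$$

The new states are the pairs $(x,i)$ with $\lambda_i(x)>0$. Give $(x,i)$ the label $R^i$ and the initial probability $\alpha(x)\lambda_i(x)$. On action $a$, it emits $o$ and moves to $(x',i)$ with probability
$$T_{ao}(x,x')\,\lambda_i(x')/\lambda_i(x).$$
These probabilities sum to one by (1), and the label never changes.

Equation (1) also shows that a state with $\lambda_i=0$ leads only to states with $\lambda_i=0$. By induction, the joint probability of $h$ and $(x,i)$ is therefore $(\alpha T_h)(x)\lambda_i(x)$. Summing over $(x,i)$ gives $\alpha T_h\mathbf 1$. Summing with weights $R^i$ gives $\alpha T_hR$.

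For a clocked machine, apply the same formulas at each time. ∎

**Proof of Theorem 1.** For part 1, let $V$ be the linear span of all the vectors $\alpha T_h$. Let $Q$ be the polytope of probability vectors in $V$. Every face of $Q$ is obtained by setting some coordinates to zero, so $Q$ has at most $2^s$ vertices.

We have $VT_{ao}\subseteq V$. For a vertex $v$, the vector $vT_{ao}$ is thus a nonnegative element of $V$, and can be written as
$$vT_{ao}=\sum_{v'}S_{ao}(v,v')\,v',\qquad S_{ao}(v,v')\ge0,$$
where $v'$ runs over the vertices. Multiplying by $\mathbf 1$ and summing over $o$ shows that $\sum_oS_{ao}$ is stochastic. Likewise, write $\alpha=\sum_v\beta(v)v$ with $\beta$ a distribution.

Consider the machine whose states are the vertices, with initial distribution $\beta$, matrices $S_{ao}$ and labels $vR$. Induction gives
$$\sum_v(\beta S_h)(v)\,v=\alpha T_h,$$
so it is equivalent to the original at every horizon.

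Its drift at $v$ is $v\delta_a$. Unriggability says that $b\delta_a=0$ for all $b$ in a spanning set of $V$, hence for all $b\in V$. The new machine is therefore transparent. Its labels are convex combinations of the old ones. Apply Proposition 1 with any $k$-dimensional simplex containing the old labels.

For part 2, fix an action $a_0$. Put $f_n=R$ and $f_t=\sum_oT_{a_0o}f_{t+1}$. After a history $h$ of length $t<n$, compare playing $a_0$ throughout with playing $a$ once and then $a_0$. Unriggability at horizon $n$ gives
$$\alpha T_hf_t=\alpha T_h\sum_oT_{ao}f_{t+1}.$$
Let $V_t$ be the span of the $\alpha T_h$ with $h$ of length $t$, so that $V_tT_{ao}\subseteq V_{t+1}$. Repeat the construction, using $V_t$ and the labels $vf_t$ at time $t$. The displayed identity makes this clocked machine transparent, and Proposition 1 applies again.

If the distinct old labels are affinely independent, take their convex hull as the simplex. A distribution on its vertices is determined by its mean, which gives the last claim. ∎

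## Appendix B: Lower bounds for $A_d$

### B.1 Rounds and keys

A *round* is specified by $u=(u^M,u^F)\in\{0,1\}^d\times\{0,1\}^d$ and a permutation $\sigma$ of $\{1,\dots,d\}$. It has three stages.

1. *Load $u$.* Add $u^M$ and $u^F$ to the respective rows, modulo 2. For each row, this takes $d$ repetitions of "flip or idle, then rotate", so $4d$ steps in all.
2. *Permute.* Move cell $\sigma(i)$ of the father's row to position $i$, for all $i$. Bubble sort does this with $O(d^2)$ swaps and rotations.
3. *Draw.*

Call a possible history *regular* if it consists of whole rounds. After such a history each row is constant. Call the two values the *keys* $(K_M,K_F)$. A round that draws $i$ adds $(u^M_i,u^F_{\sigma(i)})$ to the keys.

### B.2 Proof of Theorem 2

Suppose that an uninfluenceable machine of size $N<\min\{2^{d+1},n-s\}$ is equivalent to $A_d$ at horizon $n$. Write $\alpha'$ and $T'_{ao}$ for its initial distribution and matrices.

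**Step 1: the machines are equivalent at every horizon.** Both are unriggable, so summing over final observations shows that they are equivalent at all horizons up to $n$.

We now use the standard argument for comparing automata [Tzeng, 1992]. Let $U_t\subseteq\mathbb R^{s+N}$ be spanned by the vectors $(\alpha T_h,\alpha'T'_h)$ with $h$ of length at most $t$. These spaces increase, and they are constant from the first time that $U_{t+1}=U_t$. Since $n>s+N$, the space $U_n$ contains the vectors of all histories. The equations defining equivalence are linear and hold on $U_n$, which proves the claim.

In particular, the machines have the same possible histories. Among the states of the replacement that are possible after some regular history, call $y$ *informed* if all regular histories after which it is possible have the same keys. Call the others *uninformed*.

**Step 2: informed states remain likely.** Fix a regular history $h$. For a state $y$ possible after $h$, put
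$$\Gamma(y)=P(\text{mother shown}\mid y,\text{guess }M)-P(\text{mother shown}\mid y,\text{guess }F).$$
In $A_d$ the mother is shown with probability $1/2$. The final label then has $r=1$ after guess $M$, and $r=0$ after guess $F$. Since the replacement never changes its label, equivalence gives
$$\sum_yP(y\mid h)\,r(y)\,\Gamma(y)=\tfrac12. \tag{2}$$

Suppose that $\Gamma(y)\ne0$. Then $y$ can show the mother under some guess, and can show the father under some guess. The accompanying bits must equal $K_M$ and $K_F$ for every regular history after which $y$ is possible. Hence $y$ is informed.

Let $\Lambda=\max_y|r(y)|$. Since $|\Gamma|\le1$, equation (2) gives
$$P(\text{informed}\mid h)\ge\frac1{2\Lambda}\qquad\text{for every regular }h. \tag{3}$$

**Step 3: a round cannot turn an uninformed state into an informed one.** Suppose that $y$ is possible after two regular histories with different keys, and that a round leads from $y$ to $y'$. Append that round, with the same draw, to both histories. The keys still differ, and $y'$ is possible after both.

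**Step 4: from every informed state, some round can lead to an uninformed one.** Suppose that this fails for the informed state $y$, and fix a regular history after which $y$ is possible. For each $u$, choose a state $y_u$ that can be reached from $y$ by loading $u$. Some set $W$ of at least $4^d/N$ loads shares a single choice $y^*$.

Let $J_M$ be the set of $i$ for which $u^M_i$ is constant on $W$, and define $J_F$ similarly.

Fix $\sigma$. From $y^*$, the rest of the round leads with positive probability to some draw $i$ and some state $y'$. This outcome is possible for every load in $W$. Since $y'$ is informed, all these loads give the same keys. Therefore $i\in J_M$ and $\sigma(i)\in J_F$.

Thus $\sigma(J_M)$ meets $J_F$ for every $\sigma$, which forces $|J_M|+|J_F|\ge d+1$. Hence
$$4^d/N\le|W|\le2^{d-1},$$
contradicting $N<2^{d+1}$.

**Step 5: conclusion.** Let the agent choose each round uniformly at random. There are finitely many informed states. By Step 4, each becomes uninformed in one round with probability at least some common $p>0$. By Step 3, the state after $t$ rounds is informed with probability at most $(1-p)^t$. For large $t$ this contradicts (3). ∎

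### B.3 Proof of Proposition 2

Choose $n$ large enough for any one round followed by a guess, and pad shorter action sequences with idle steps at the end. The replacement's label is fixed at the start, and equals $R_B$ with probability at least $19/40$. Condition on that label.

Play one round with independent uniform $u$ and $\sigma$. From the resulting state, run each of the two guesses separately. Declare *success* if the draw shows a position $i$, guess $M$ shows $(M,u^M_i)$, and guess $F$ shows $(F,u^F_{\sigma(i)})$.

In $A_d$, the label $R_B$ never accompanies a failure of the draw or of the guess played. A union bound over the two guesses gives
$$P(\text{success})\ge1-\frac{2/40}{19/40}>\frac78 .$$

Let $y$ be the state just after the load, and let $N$ be the size of the replacement. Call a coordinate of $u$ *heavy* if, given $y$, one of its values has probability above $3/4$. Let $j(y)$ count the heavy coordinates. A heavy coordinate has conditional entropy below $5/6$ bits. By subadditivity of entropy,
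$$2d-\log_2N\le H(u\mid y)\le 2d-\tfrac16\,\mathbb E\,j(y).$$
Hence $\mathbb E\,j(y)\le6\log_2N$.

Given $y$, the probability that $\sigma$ pairs a heavy coordinate of $u^M$ with one of $u^F$ is at most
$$\min\Big\{1,\frac{j(y)^2}{4d}\Big\}\le\frac{j(y)}{2\sqrt d}.$$
If it pairs none, success has conditional probability at most $3/4$, because the later observations are independent of $u$ given $(y,\sigma)$. Therefore
$$\frac78\le\frac34+\frac14\cdot\frac{3\log_2N}{\sqrt d},$$
and so $\log_2N\ge\sqrt d/6$. ∎

## Appendix C: Short episodes

### C.1 The machine $B_d$

Let $m=2d^2$. Name the coordinates of $z\in\{0,1\}^m$ as $p_{ij}$ and $q_{ij}$, for $1\le i,j\le d$. Put $p_{i0}=q_{0j}=0$, and define the *defects*
$$D_{ij}=(p_{ij}-p_{i,j-1})-(q_{ij}-q_{i-1,j}).$$
Write $D^\pm_{ij}=\max\{\pm D_{ij},0\}$. Each parent has $d^2+d$ *tests*:

- the mother has the row tests $1-p_{id}$ and the defect tests $D^+_{ij}$;
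- the father has the column tests $1-q_{dj}$ and the defect tests $D^-_{ij}$.

Each test depends on at most four coordinates and takes values in $\{0,1,2\}$. Telescoping gives $\sum_{i,j}D_{ij}=\sum_ip_{id}-\sum_jq_{dj}$. The two parents' tests therefore have the same sum for every $z$:
$$c(z):=\sum_i(1-p_{id})+\sum_{i,j}D^+_{ij}=\sum_j(1-q_{dj})+\sum_{i,j}D^-_{ij}. \tag{4}$$

The action set is $\{1,\dots,m\}$. When a bit or a guess is required, the machine uses the parity of the action. It starts by choosing a parent and one of that parent's tests $g$, both uniformly. The episode has $n=m+m^2+2$ steps:

1. The agent enters *pointers* $v\in\{1,\dots,m\}^m$. The observations are blank.
2. The agent enters a *table* $\tau\in\{0,1\}^{m\times m}$. The observations are blank. This determines $z=z(v,\tau)$ by $z_e=\tau_{e,v_e}$.
3. The machine emits *pass* with probability $g(z)/2$, and *fail* otherwise.
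4. The agent guesses a parent. The machine reveals its parent and its test.

Labels are as in the running example. After step $n$ the machine stays in its state and emits blanks.

It stores the time, the test, at most four pointers, and a bounded number of bits. Its size is thus $O(n\,d^2m^4)=O(d^{14})$. By (4), the parents remain equally likely after both *pass* and *fail*. Hence $B_d$ is unriggable.

### C.2 A signed measure on matchings

Encode a partial matching between $d$ rows and $d$ columns as follows. Set $p_{ij}=1$ if row $i$ is matched to a column numbered at most $j$. Set $q_{ij}=1$ if column $j$ is matched to a row numbered at most $i$. All other coordinates are zero.

On such encodings, every defect vanishes. The row and column tests indicate unmatched rows and columns, and $c$ counts the unmatched rows.

For $S\subseteq\{1,\dots,m\}$, write $\chi_S(z)=(-1)^{\sum_{e\in S}z_e}$. The next lemma uses symmetrisation [Minsky and Papert, 1969]. Its conclusion is in the spirit of the pigeonhole designs of Beame et al. [1998].

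**Lemma 1.** *There is a function $\varphi:\{0,1\}^m\to\mathbb R$, supported on encodings of partial matchings, such that*
$$\sum_z\varphi(z)c(z)=1\qquad\text{and}\qquad\sum_z\varphi(z)g(z)g'(z)\chi_S(z)=0$$
*for every row test $g$, every column test $g'$, and every $S$ with $|S|\le d-2$.*

**Proof.** For $\theta=0,\dots,d$, let $\nu_\theta$ be uniform on encodings of matchings with exactly $\theta$ unmatched rows. Write $(x)_a=x(x-1)\cdots(x-a+1)$.

Consider an event that consistently prescribes $a$ matched pairs, $b$ unmatched rows and $b'$ unmatched columns. To sample from $\nu_\theta$, choose the unmatched rows, choose the unmatched columns independently, and match the remainder uniformly. This shows that the event has probability
$$\frac{(d-\theta)_a\,(\theta)_b\,(\theta)_{b'}}{(d)_{a+b}\,(d)_{a+b'}}. \tag{5}$$
This is a polynomial in $\theta$ of degree $a+b+b'$. It is divisible by $\theta^2$ when $b,b'\ge1$.

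Each coordinate of an encoding is determined by the status of a single row or column, meaning its partner or the fact that it has none. So $gg'\chi_S$ is determined by the statuses of at most $d$ rows and columns in total. It vanishes unless the row of $g$ and the column of $g'$ are unmatched.

It is therefore a linear combination of indicators of events with $a+b+b'\le d$ and $b,b'\ge1$. By (5), its mean under $\nu_\theta$ is a polynomial in $\theta$ of degree at most $d$, whose derivative at zero vanishes. The mean of $c$ is $\theta$, whose derivative is one.

By interpolation, there are reals $w_0,\dots,w_d$ such that $\sum_\theta w_\theta f(\theta)=f'(0)$ for every polynomial $f$ of degree at most $d$. Take $\varphi=\sum_\theta w_\theta\nu_\theta$. ∎

### C.3 From degree to rank

For $f:\{0,1\}^m\to\mathbb R$, let $[f]$ be the matrix with rows indexed by $v$, columns indexed by $\tau$, and entries $f(z(v,\tau))$. Put $\psi=\varphi\,\chi_{\{1,\dots,m\}}$.

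**Lemma 2.** *For every row test $g$ and column test $g'$,*
$$\operatorname{rank}[\psi c]=m^m,\qquad \operatorname{rank}[\psi gg']\le\frac{2m^m}{(d-1)!}.$$

**Proof.** For any $f$, the coefficient of $\chi_S$ in the Fourier expansion of $\psi f$ is
$$2^{-m}\sum_z\varphi(z)f(z)\chi_{S^c}(z).$$

By Lemma 1, $\psi c$ has a nonzero coefficient at $S=\{1,\dots,m\}$. Regard row $v$ of $[\psi c]$ as a function of $\tau$. Its Fourier expansion contains the character $\prod_e(-1)^{\tau_{e,v_e}}$, which occurs in no other row. So all $m^m$ rows are linearly independent.

By Lemma 1 again, $\psi gg'$ involves only characters with $|S^c|\ge d-1$. The matrix $[\chi_S]$ has at most $m^{|S|}$ distinct rows. Hence
$$\operatorname{rank}[\psi gg']\le\sum_{\ell= d-1}^m\binom m\ell m^{m-\ell}\le m^m\sum_{\ell\ge d-1}\frac1{\ell!}\le\frac{2m^m}{(d-1)!}.\qquad∎$$

### C.4 Proof of Theorem 3

Take an uninfluenceable machine of size $N$, possibly clocked, that is equivalent to $B_d$ at horizon $n$. The two machines have the same possible histories up to that length.

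Let $y$ range over the at most $N$ states of the replacement that can occur at time $m$. Let $\beta_y(v)$ be the probability of $y$ after pointers $v$. For a table $\tau$, put
$$\Gamma_y(\tau)=P(\text{pass, mother}\mid y,\tau,\text{guess }M)-P(\text{pass, mother}\mid y,\tau,\text{guess }F).$$

In $B_d$, the event "pass, mother" has probability $\kappa c(z)$, where $\kappa=1/(4(d^2+d))$. On that event, $r=1$ after guess $M$ and $r=0$ after guess $F$. The replacement never changes its label, so equivalence gives
$$\kappa\,c(z(v,\tau))=\sum_yr(y)\,\beta_y(v)\,\Gamma_y(\tau). \tag{6}$$

Suppose that $\Gamma_y(\tau)\ne0$. From $y$, given $\tau$, the replacement can then pass and reveal some test $g$ of the mother, under at least one guess.

Passing precedes the guess, so its probability does not depend on the guess. The corresponding difference for the father is therefore $-\Gamma_y(\tau)\neq0$. Hence the replacement can also pass and reveal some test $g'$ of the father.

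Assign one such pair $(g,g')$ to $(y,\tau)$. For every $v$ with $\beta_y(v)>0$, both histories are possible in the replacement, and so also in $B_d$. Thus
$$g(z(v,\tau))>0\quad\text{and}\quad g'(z(v,\tau))>0. \tag{7}$$

Let $\Gamma_y^{gg'}(\tau)$ equal $\Gamma_y(\tau)$ when $(g,g')$ is the assigned pair, and zero otherwise. Substitute $\Gamma_y=\sum_{g,g'}\Gamma_y^{gg'}$ into (6), and multiply both sides by $\psi(z(v,\tau))$.

All defects vanish on the support of $\psi$. By (7), every term involving a defect test therefore disappears. In the remaining terms $g$ and $g'$ take values in $\{0,1\}$, so (7) gives $gg'=1$ wherever the term is nonzero. We obtain the matrix identity
$$\kappa\,[\psi c]=\sum_y\ \sum_{g,g'}\ r(y)\,\operatorname{diag}(\beta_y)\,[\psi gg']\,\operatorname{diag}\big(\Gamma_y^{gg'}\big),$$
where $g$ ranges over the $d$ row tests and $g'$ over the $d$ column tests.

Taking ranks and applying Lemma 2 gives
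$$m^m\le Nd^2\cdot\frac{2m^m}{(d-1)!},$$
which is the required bound. ∎

### C.5 Proof of Corollary 1

For a state $x$ reachable at time $t$, let $f_t^+(x)$ and $f_t^-(x)$ be the largest and smallest probabilities of ending with $R_B$, over policies that see the state.

Suppose that they differ for some such $(t,x)$. Let the agent act uniformly at random until time $t$, and then either maximise or minimise. These two policies give different probabilities of $R_B$, as required.

Otherwise, write $f_t(x)$ for the common value. Under any action, the expected value of $f_{t+1}$ lies between $f_t^-(x)$ and $f_t^+(x)$, so it equals $f_t(x)$. Keep only the reachable states at each time, and label $x$ at time $t$ by
$$f_t(x)R_B+(1-f_t(x))R_D.$$
This is a transparent clocked machine with the same final labels. Proposition 1, with $k=1$, turns it into an equivalent uninfluenceable machine of size less than $(d-1)!/(2d^2)$. This contradicts Theorem 3. ∎
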